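\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Pre}{Pre}

\title{\LARGE \bf On the Facet Growth of the Backward Reachable Sets of Robust Controlled Invariant Sets: A Threshold in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the size of the backward reachable sets of a polytopic robust controlled invariant set (RCIS), for discrete-time linear systems with polytopic state-input constraints and disturbances. Under an interior condition of Liu and Ozay, these sets come within $\epsilon$ of the maximal RCIS in $O(\log(1/\epsilon))$ steps. We ask whether, for a fixed system, the number of facets is then polynomial in $1/\epsilon$. It is if the system has at most three states or no disturbance, and it need not be from four states on. For every $n\geq4$ and $1<\gamma<\lfloor n/2\rfloor$, we construct a time-invariant system with $n$ states, $n$ inputs and joint state-input constraints that satisfies the interior condition, and whose $k$-step backward reachable set has at least $2^{\gamma^k}$ facets for all large $k$. The constant $\lfloor n/2\rfloor$ is best possible. The convergence rate of the example can be any rational number in $(0,1)$.
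\end{abstract}

\section{Introduction}
A robust controlled invariant set (RCIS) is a set of states in which a controller can keep a system whatever the disturbance does. Such sets serve as safety certificates and as terminal sets in model predictive control (MPC) \cite{BM}. A standard way to obtain a large RCIS is to start from a small one, $C_0$, and compute its $k$-step backward reachable sets $C_k$ \cite{DDB,RT}. This is known as the \emph{inside-out} algorithm. Each $C_k$ is an RCIS, and it is the feasible set of min-max feedback MPC with horizon $k$ and terminal set $C_0$ \cite{SM}. For linear systems with compact convex data, Liu and Ozay \cite{LO} proved that $C_k$ converges exponentially fast to the maximal RCIS as soon as $C_0$ lies in the interior of some $C_k$. An accuracy $\epsilon$ is then reached in $O(\log(1/\epsilon))$ steps.

Whether so few steps make the algorithm efficient depends on how fast the polytopes $C_k$ grow. If the number of facets is at most exponential in $k$, the output has polynomially many facets in $1/\epsilon$. Growth of the representation is a familiar obstacle, which motivates zonotopic approximations \cite{YO,VWD} and parameterizations of fixed complexity \cite{HMV}. However, we know of no result that determines its order. Repeated Fourier--Motzkin elimination \cite{KG} gives a doubly exponential upper bound, but that bound counts redundant inequalities. The hardness results in \cite{Tiwary,VH} let the dimension grow, so they do not describe the iterates of one system.

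The main contribution of this work is to determine the worst-case growth in every state dimension $n$. For $n\leq3$, the number of facets is at most $2^{O(k)}$. For $n\geq4$, it is at most $2^{O(\lfloor n/2\rfloor^k)}$, and $\lfloor n/2\rfloor$ cannot be replaced by a smaller number. Each of our examples is a single system with rational data, $n$ inputs and joint state-input constraints, and it satisfies the condition of \cite{LO}. As a consequence, for every $\beta>0$ there is a four-state system on which the inside-out algorithm converges exponentially fast, yet has at least $2^{(1/\epsilon)^\beta}$ facets when it reaches a small accuracy $\epsilon$. We also show that every exact lifted linear description of these sets has size exponential in $k$, and that eight states suffice for doubly exponential growth under separate state and input constraints.

Section \ref{sec:prelim} sets up the problem. The results are stated in Section \ref{sec:main}, and the construction is explained in Section \ref{sec:pf} and illustrated in Section \ref{sec:example}. Section \ref{sec:dis} compares it with earlier work, and Section \ref{sec:con} concludes. Complete proofs are in the Appendix.

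\noindent\textbf{Notation:} For a polytope $P$, we write $f(P)$, $v(P)$ and $F(P)$ for its numbers of facets, vertices and nonempty faces. A polytope is rational if its vertices are. The Minkowski sum is $X+Y$, and the Pontryagin difference is $X\ominus Y=\{x\mid x+Y\subseteq X\}$. The map $\pi$ projects $(x,u)$ to $x$. The Euclidean Hausdorff distance is $d(X,Y)$, and $d(x,Y)$ is the distance from a point to a set. The interior, convex hull and epigraph are denoted by $\inte$, $\conv$ and $\epi$. A breakpoint of a piecewise affine function on $\R$ is a point where its slope changes.

\section{Preliminaries}\label{sec:prelim}
The systems in this work have the form
\begin{align}\label{eqn:sys}
\Sigma:\ x(t+1)=Ax(t)+Bu(t)+Ed(t),
\end{align}
where $x\in\R^n$, $u\in\R^m$ and $d\in D$. The pair $(x,u)$ must remain in a \emph{safe set} $S_{xu}\subseteq\R^{n+m}$.

\begin{definition}
The \emph{one-step backward reachable set} of $X\subseteq\R^n$ is
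\begin{align*}
\Pre(X)=\pi\{(x,u)\in S_{xu}\mid Ax+Bu\in X\ominus ED\}.
\end{align*}
A set $C$ is an \emph{RCIS} if $C\subseteq\Pre(C)$. The union of all RCISs is the \emph{maximal RCIS} $C_{max}$.
\end{definition}

The inside-out algorithm computes $C_{k+1}=\Pre(C_k)$ from an RCIS $C_0$, which gives an increasing sequence of RCISs. The \emph{outside-in} algorithm \cite{Bertsekas} runs the same recursion from $\pi(S_{xu})$.

\begin{assumption}\label{asp:poly}
The sets $S_{xu}$, $D$ and $C_0$ are nonempty polytopes, and $C_0$ is an RCIS.
\end{assumption}

\begin{assumption}\label{asp:int}
$C_0\subseteq\inte(C_{k_0})$ for some $k_0\geq1$.
\end{assumption}

Under Assumption \ref{asp:poly}, every $C_k$ is a polytope. We use the following case of \cite[Theorem 1]{LO}.

\begin{theorem}[Liu and Ozay]\label{thm:LO}
Under Assumptions \ref{asp:poly} and \ref{asp:int}, there are $c>0$ and $a\in(0,1)$ such that $d(C_k,C_{max})\leq ca^k$ for all $k\geq0$.
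\end{theorem}

Let $k(\epsilon)$ be the first $k$ with $d(C_k,C_{max})\leq\epsilon$. Our questions concern one fixed system and one fixed $C_0$, on which all constants may depend:

\medskip
\noindent\fbox{\parbox{0.95\columnwidth}{\emph{(i) How fast can the number of facets of $C_k$ grow with $k$? (ii) Under the assumptions of Theorem \ref{thm:LO}, is the number of facets of $C_{k(\epsilon)}$ bounded by a polynomial in $1/\epsilon$?}}}

\section{Main Result}\label{sec:main}
A small example shows what becomes possible in dimension four.

\begin{example}\label{ex:1}
Let $\phi,\psi,g:\R\to\R$ be convex and piecewise affine, with slopes in $[0,1]$. Consider the polyhedron of all $(s,\xi,\zeta,t)\in\R^4$ with
\begin{align}\label{eqn:toy}
\xi\geq\phi(s),\quad \zeta\geq\psi(s),\quad t\geq\zeta+g(\xi-\zeta).
\end{align}
The function $\zeta+g(\xi-\zeta)$ is nondecreasing in both arguments. Hence the projection of \eqref{eqn:toy} to the $(s,t)$-plane is the epigraph of
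\begin{align*}
\psi(s)+g\big(\phi(s)-\psi(s)\big).
\end{align*}
The difference $\phi-\psi$ need not be convex. Suppose that it is a sawtooth with $N$ pieces, each of which sweeps across $N$ breakpoints of $g$. Then the projection has at least $N^2$ vertices, even if the three functions have only $O(N)$ pieces.
\end{example}

The set $\Pre(X)$ is formed by an intersection followed by a projection, just as in Example \ref{ex:1}. Indeed, $X\ominus ED$ is an intersection of translates of $X$, so it can bring distant parts of the boundary of $X$ together. If these parts look like the three constraints in \eqref{eqn:toy}, one step squares the complexity. The next theorem limits how large this effect can be.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{asp:poly}, there is $c>0$ such that for all $k\geq0$:
\begin{itemize}
\item[(a)] $F(C_k)\leq2^{c(k+1)}$ if $n\leq3$ or $D$ is a single point;
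\item[(b)] $F(C_k)\leq2^{c\lfloor n/2\rfloor^k}$ if $n\geq4$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:upper} is a short consequence of McMullen's upper bound theorem. Our main result is that a fixed system can sustain nearly the maximal growth forever, while converging at a prescribed rate.

\begin{theorem}\label{thm:main}
Let $n\geq4$ and $1<\gamma<\lfloor n/2\rfloor$, and let $a\in(0,1)$ be rational. For the system
\begin{align}\label{eqn:simple}
x(t+1)=u(t)+d(t),\qquad x,u\in\R^n,
\end{align}
there are rational polytopes $S_{xu}\subseteq\R^{2n}$, $D\subseteq\R^2\times\{0\}$ and $C_0\subseteq\R^n$ with the following properties.
\begin{itemize}
\item[(a)] $C_0\subseteq\inte(C_1)$, so Assumptions \ref{asp:poly} and \ref{asp:int} hold.
\item[(b)] $C_{max}=\pi(S_{xu})$, and for some $c_1,c_2>0$ and all $k\geq0$,
\begin{align*}
c_1a^k\leq d(C_k,C_{max})\leq c_2a^k.
\end{align*}
\item[(c)] For all large $k$, the polytope $C_k$ has at least $2^{\gamma^k}$ facets and at least $2^{\gamma^k}$ vertices.
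\end{itemize}
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:main} answer question (i). For every $n\geq2$,
\begin{align}\label{eqn:exponent}
\sup\ \limsup_{k\to\infty}\big(\log_2 f(C_k)\big)^{1/k}=\lfloor n/2\rfloor,
\end{align}
where the supremum is over all data with $n$ states that satisfy Assumptions \ref{asp:poly} and \ref{asp:int}. The growth does not come from a complicated limit. By (b), the maximal RCIS is a polytope, and the outside-in algorithm terminates after one step.

Since $\gamma$ and $a$ can be chosen independently, we also obtain the answer to question (ii).

\begin{corollary}\label{cor:eps}
Under Assumptions \ref{asp:poly} and \ref{asp:int}, there is $\beta>0$ such that, for all small $\epsilon>0$,
\begin{align*}
f(C_{k(\epsilon)})\leq
\begin{cases}
(1/\epsilon)^\beta&\text{if $n\leq3$ or $D$ is a point},\\
2^{(1/\epsilon)^\beta}&\text{in general}.
\end{cases}
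\end{align*}
Conversely, for every $n\geq4$ and every $\beta>0$, there are data with $n$ states that satisfy both assumptions and have $f(C_{k(\epsilon)})\geq2^{(1/\epsilon)^\beta}$ for all small $\epsilon>0$.
\end{corollary}

One may hope to avoid this growth by keeping $C_k$ in implicit form, as MPC does. The scenario tree of \cite{SM} describes $C_k$ with exponentially many inequalities in additional variables. Exponential size turns out to be necessary.

\begin{corollary}\label{cor:lift}
For the data in Theorem \ref{thm:main} and all large $k$, any description of $C_k$ as an affine image of a polyhedron uses at least $\gamma^k$ inequalities, regardless of the numbers of variables and equations.
\end{corollary}

Thus, on these systems, no MPC scheme with polynomially many linear constraints, such as affine disturbance feedback \cite{GKM}, has $C_k$ as its feasible set for large horizons $k$.

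Finally, the safe set in Theorem \ref{thm:main} couples the state and the input. Doubling the dimension removes the coupling.

\begin{corollary}\label{cor:dec}
For $n$, $\gamma$ and $a$ as in Theorem \ref{thm:main}, there is a system with $2n$ states, a safe set of the form $X\times U$ and an RCIS $C_0'$ that satisfy Assumptions \ref{asp:poly} and \ref{asp:int}, such that $f(C_k')\geq2^{\gamma^k}$ and $d(C_k',C_{max}')\geq ca^k$ for some $c>0$ and all large $k$.
\end{corollary}

\section{Proof of the Main Result}\label{sec:pf}
We prove Theorem \ref{thm:main} in two steps. First, we turn Example \ref{ex:1} into a recursion on finitely many convex functions of one variable. Second, we show that the inside-out algorithm can carry out any recursion of this kind without additional states.

Let $\cF$ be the class of maxima of finitely many rational affine functions on $\R$ with slopes in $[0,1]$, and let
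\begin{align*}
R=\{(s,t)\in\R^2\mid t\geq|s|\}.
\end{align*}
Every $g\in\cF$ is $1$-Lipschitz, so
\begin{align}\label{eqn:absorb}
\epi g+R=\epi g.
\end{align}
From now on, each function $g\in\cF$ in a recursion comes with a \emph{window}, which is a nonempty compact interval with rational endpoints. We write $\Gamma(g)$ for the graph of $g$ over its window.

\begin{definition}\label{def:rule}
A \emph{rule of width $n$} consists of rational linear maps $L_2,\dots,L_n,M:\R^n\to\R^2$ such that $L_2y=(y_1,y_2)$ and $L_iy-(0,y_i)$ depends only on $y_1,\dots,y_{i-1}$. The rule \emph{produces} $g$ from $g_2,\dots,g_n$ if
\begin{align}
\epi g&=M\{y\mid L_iy\in\epi g_i,\ 2\leq i\leq n\},\label{eqn:P1}\\
\Gamma(g)&\subseteq M\{y\mid L_iy\in\Gamma(g_i),\ 2\leq i\leq n\}.\label{eqn:P2}
\end{align}
A vector $y$ with $L_iy\in\Gamma(g_i)$ for all $i$ is a \emph{witness} for the point $My$.
\end{definition}

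For instance, \eqref{eqn:toy} describes a rule of width four, with $y=(s,\xi,\zeta,t)$ and $My=(s,t)$.

\begin{definition}\label{def:rec}
A \emph{triangular recursion of width $n$} is a family $g_{j,k}\in\cF$, with $1\leq j\leq N$ and $k\geq0$, such that:
\begin{itemize}
\item[(a)] for each $j$ there are a rule $(L_{j,2},\dots,L_{j,n},M_j)$ and indices $\sigma(j,i)$, independent of $k$, such that the rule produces $g_{j,k+1}$ from $g_{\sigma(j,2),k},\dots,g_{\sigma(j,n),k}$;
\item[(b)] all graphs $\Gamma(g_{j,k})$ lie in one polygon $W\subseteq\inte(R)$.
\end{itemize}
We denote by $\kappa_k$ the largest number of breakpoints that one of the functions $g_{\sigma(j,2),k}$ has in its window.
\end{definition}

Condition (b) will place the relevant parts of the boundary of $C_k$ inside the limit set, which is needed for $C_0\subseteq\inte(C_1)$. The first step is the following theorem.

\begin{theorem}\label{thm:rec}
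Let $n\geq4$ and $r=\lfloor n/2\rfloor$, and let $p\geq2$ be an integer. There is a triangular recursion of width $n$ with
\begin{align}\label{eqn:kappa}
\kappa_k\geq2^{\lambda_k-1},\qquad \lambda_k=r^{p(2+\lfloor k/(p+1)\rfloor)}.
\end{align}
\end{theorem}
\begin{proof}[Sketch proof]
We store a sawtooth as a difference of two functions in $\cF$. A rule of width $2r$ composes $r$ sawtooth maps, which raises the number of pieces to the power $r$. However, a $1$-Lipschitz sawtooth with many pieces has a tiny range, and the next map must be shrunk to fit it. The required factor changes with $k$, so it cannot be a coefficient of a rule. We store it as the slope of an affine function, raise it to higher powers by composition, and apply it with a rule of width four. One shrinking step prepares enough copies for $p$ composition steps. The details are in Appendix \ref{app:rec}.
\end{proof}

The second step realizes the recursion by a control system.

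\begin{theorem}\label{thm:real}
For every triangular recursion of width $n$ and every rational $a\in(0,1)$, there are rational polytopes $S_{xu}$, $D\subseteq\R^2\times\{0\}$ and $C_0$ for the system \eqref{eqn:simple} that satisfy (a) and (b) of Theorem \ref{thm:main} and have $v(C_k)\geq\kappa_k$ for all $k\geq0$.
\end{theorem}
\begin{proof}[Sketch proof]
We assign an input $u_j$ to the $j$-th rule, and a vertex $d_{j,i}$ of $D$ to its constraint with index $i$. Near $u_j+d_{j,i}$, the boundary of $C_k$ carries a copy of $g_{\sigma(j,i),k}$, scaled by a factor proportional to $\rho^k$ for a small constant $\rho$. By choosing an input near $u_j$, the controller proposes a vector $y$ for the $j$-th rule. By choosing $d_{j,i}$, the disturbance tests one constraint on $y$. All other vertices of $D$ send the state into $C_0$. The safe set links the output $M_jy$ to every place where the $j$-th function is needed. One more vertex of $D$ creates a mode that converges at the rate $a$. The details are in Appendix \ref{app:real}.
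\end{proof}

To finish the proof of Theorem \ref{thm:main}, choose $p\geq2$ with $r^{p/(p+1)}>\gamma$, and apply Theorem \ref{thm:real} to the recursion of Theorem \ref{thm:rec}. For $k\geq1$, the polytope $C_k$ is full-dimensional, so each vertex is determined by $n$ facets and $v(C_k)\leq f(C_k)^n$. Hence $\log_2v(C_k)$ and $\log_2f(C_k)$ are both at least $(\lambda_k-1)/n$. Since $\lambda_k\geq r^{pk/(p+1)}$, this exceeds $\gamma^k$ for all large $k$, which proves (c).

\section{Numerical Example}\label{sec:example}
We illustrate the smallest case, $n=4$ and $p=2$. The numbers below come directly from the formulas in the Appendix.

The construction begins by composing two folds. With $\omega=s+\frac12$, the result is the pair of convex functions
\begin{align*}
\phi(s)&=6+\max\{-\tfrac18,\ \tfrac12\omega,\ \omega-\tfrac18\},\\
\psi(s)&=\tfrac{111}{16}+\max\{\tfrac14\omega,\ \tfrac34\omega\}.
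\end{align*}
At $s=-1,-\frac34,-\frac12,-\frac14,0$, the function $\phi-\psi+1$ takes the values $\frac1{16},0,\frac1{16},0,\frac1{16}$. So $\phi-\psi$ is a sawtooth with four pieces and a range of length $\frac1{16}$. Composing it with a copy shrunk by the factor $\frac1{16}$ gives $16$ pieces.

The whole recursion has $N=26$ functions, and $D$ is a polygon with $3N+1=79$ vertices. By \eqref{eqn:kappa}, the sets $C_0$, $C_3$, $C_6$ and $C_9$ have at least $2^{15}$, $2^{63}$, $2^{255}$ and $2^{1023}$ vertices, respectively. These bounds hold for every rational rate $a\in(0,1)$.

\section{Discussion}\label{sec:dis}
The convergence results in \cite{LO,DDB} concern the distance from $C_k$ to $C_{max}$. In that respect, \cite{LO} shows that systems with disturbances behave like systems without them. Theorems \ref{thm:upper} and \ref{thm:main} show that the two classes differ in the size of $C_k$. Without disturbances, any doubly exponential growth in Fourier--Motzkin elimination consists of redundant inequalities. With disturbances, such growth can survive the removal of all redundancy.

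Villanueva and Houska \cite{VH} prove that verifying controlled invariance of a polytope given by inequalities is coNP-complete, and Tiwary \cite{Tiwary} proves hardness of basic operations on polytopes. In both works the dimension is part of the input. Our lower bounds hold in dimension four and need no complexity-theoretic assumption. On the other hand, they apply only to the exact iterates, and not to methods that simplify the sets along the way, such as \cite{YO,VWD}.

Two ideas in the construction have well-known precedents. The first is that a polytope with few facets can have a planar projection with many vertices. Murty \cite{Murty} gave exponential examples in parametric linear programming. Amenta and Ziegler \cite{AZ} used deformed products to obtain $n$-dimensional polytopes with $N$ facets and $\Theta(N^{\lfloor n/2\rfloor})$ vertices in a planar projection. Example \ref{ex:1} and our composition rule are in the same spirit. Those works choose a new polytope for each size, whereas here every polytope must be generated from the previous one by the same map $\Pre$.

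The second idea is to use a universal quantifier to invoke one subformula several times. It underlies the doubly exponential lower bounds for quantifier elimination in \cite{Weis,DH}, and Brown and Davenport \cite{BD} apply it to an iterated tent map. The disturbance plays this role in Theorem \ref{thm:real}. Those formulas contain disjunctions and define nonconvex sets. The additional work here is to obtain the effect with convex sets, in the smallest possible dimension, at the optimal exponent, and along an increasing sequence of RCISs. The face-counting argument behind Corollary \ref{cor:lift} is due to Goemans \cite{Goemans}.

\section{Conclusion}\label{sec:con}
Under the interior condition of \cite{LO}, the inside-out algorithm reaches accuracy $\epsilon$ with polynomially many facets in $1/\epsilon$ when there are at most three states or no disturbance. From four states on, the number of facets can be exponential in any prescribed power of $1/\epsilon$, and the worst-case growth in $k$ is given by \eqref{eqn:exponent}.

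We have not shown that the supremum in \eqref{eqn:exponent} is attained for $n\geq4$. Our examples use several inputs and carefully matched data, so single-input systems and generic systems remain to be understood. For safe sets of the form $X\times U$, our results place the smallest dimension with doubly exponential growth between four and eight.

\begin{thebibliography}{99}
\bibitem{BM} F. Blanchini and S. Miani, \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.
\bibitem{DDB} E. De Santis, M. D. Di Benedetto, and L. Berardi, ``Computation of maximal safe sets for switching systems,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{RT} M. Rungger and P. Tabuada, ``Computing robust controlled invariant sets of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{SM} P. O. M. Scokaert and D. Q. Mayne, ``Min-max feedback model predictive control for constrained linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 43, 1998.
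\bibitem{LO} Z. Liu and N. Ozay, ``On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems,'' arXiv:2207.04726, 2022.
\bibitem{YO} L. Yang and N. Ozay, ``Scalable zonotopic under-approximation of backward reachable sets for uncertain linear systems,'' arXiv:2107.01724, 2021.
\bibitem{VWD} A. P. Vinod, A. Weiss, and S. Di Cairano, ``Projection-free computation of robust controllable sets with constrained zonotopes,'' arXiv:2403.13730, 2024.
\bibitem{HMV} B. Houska, M. A. M\"uller, and M. E. Villanueva, ``Polyhedral control design: Theory and methods,'' \emph{Annu. Rev. Control}, vol. 60, 100992, 2025.
\bibitem{KG} S. S. Keerthi and E. G. Gilbert, ``Computation of minimum-time feedback control laws for discrete-time systems with state-control constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 32, 1987.
\bibitem{Tiwary} H. R. Tiwary, ``On the hardness of computing intersection, union and Minkowski sum of polytopes,'' \emph{Discrete Comput. Geom.}, vol. 40, 2008.
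\bibitem{VH} M. E. Villanueva and B. Houska, ``Verifying control invariance of H-polytopes is coNP-complete,'' arXiv:2610.36773, 2026.
\bibitem{Bertsekas} D. P. Bertsekas, ``Infinite time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol. 17, 1972.
\bibitem{GKM} P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, ``Optimization over state feedback policies for robust control with constraints,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{Murty} K. G. Murty, ``Computational complexity of parametric linear programming,'' \emph{Math. Program.}, vol. 19, 1980.
\bibitem{AZ} N. Amenta and G. M. Ziegler, ``Deformed products and maximal shadows of polytopes,'' \emph{Contemp. Math.}, vol. 223, 1999.
\bibitem{Weis} V. Weispfenning, ``The complexity of linear problems in fields,'' \emph{J. Symbolic Comput.}, vol. 5, 1988.
\bibitem{DH} J. H. Davenport and J. Heintz, ``Real quantifier elimination is doubly exponential,'' \emph{J. Symbolic Comput.}, vol. 5, 1988.
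\bibitem{BD} C. W. Brown and J. H. Davenport, ``The complexity of quantifier elimination and cylindrical algebraic decomposition,'' in \emph{Proc. ISSAC}, 2007.
\bibitem{Goemans} M. X. Goemans, ``Smallest compact formulation for the permutahedron,'' \emph{Math. Program.}, vol. 153, 2015.
\bibitem{McMullen} P. McMullen, ``The maximum numbers of faces of a convex polytope,'' \emph{Mathematika}, vol. 17, 1970.
\end{thebibliography}

\appendix

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:faces}
Under Assumption \ref{asp:poly},
\begin{align*}
F(C_{k+1})\leq F(S_{xu})\,F(C_k\ominus ED).
\end{align*}
\end{lemma}
\begin{proof}
Let $Y=C_k\ominus ED$ and $Z=\{(x,u)\in S_{xu}\mid Ax+Bu\in Y\}$. A nonempty face of $Z$ is obtained by turning some of the inequalities of $S_{xu}$ and of $Y$ into equations. It is therefore determined by a nonempty face of $S_{xu}$ and a nonempty face of $Y$. Distinct faces of $C_{k+1}=\pi(Z)$ have distinct faces of $Z$ as their preimages.
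\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
If $D$ is a point, then $C_k\ominus ED$ is a translate of $C_k$, and Lemma \ref{lem:faces} gives (a).

In general, put $r=\max\{1,\lfloor n/2\rfloor\}$. By the upper bound theorem \cite{McMullen}, a polytope in $\R^n$ defined by $N$ inequalities has at most $c_nN^r$ faces, where $c_n$ depends only on $n$. The polytope $C_k$ is defined by at most $f(C_k)+2n$ inequalities. So is $C_k\ominus ED$, because a Pontryagin difference changes only the right-hand sides. Lemma \ref{lem:faces} now gives $F(C_{k+1})\leq c'F(C_k)^r$, with $c'\geq1$ independent of $k$. For $r=1$, this proves (a). For $r\geq2$, it gives $c'F(C_{k+1})\leq(c'F(C_k))^r$, and (b) follows by induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rec}}\label{app:rec}
A rule of width less than $n$ can be extended to width $n$ by adding constraints $y_i\geq g_2(y_1)$ on new variables that are used nowhere else. It therefore suffices to find rules of width at most $n$. We describe rules by their inequalities. In each case, the witnesses are the vectors that satisfy all the inequalities with equality.

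Fix $\mu=r^p\geq4$. For integers $e\geq0$, let
\begin{align*}
J_e=[-1,\,-1+4^{-e}].
\end{align*}
A pair $(\phi,\psi)\in\cF^2$ has \emph{type $(e,\lambda)$} if both functions have the window $J_e$, and $J_e$ splits into $2^\lambda$ consecutive intervals, each of which $\phi-\psi$ maps affinely onto $J_{e+\lambda}$. Bounds on the functions of a pair always refer to their values on the window. In particular, $\psi-1\leq\phi\leq\psi$.

By continuity, the slopes of $\phi-\psi$ on adjacent intervals have opposite signs. So $\phi-\psi$ has $2^\lambda-1$ breakpoints in the interior of $J_e$, and one of $\phi$ and $\psi$ has at least $2^{\lambda-1}$ breakpoints there.

If $s_e$ is the midpoint of $J_e$, then
\begin{align}\label{eqn:fold}
\begin{split}
\phi(s)&=\tfrac52+\max\{s-s_e,0\},\\
\psi(s)&=\tfrac72+\tfrac12(s-s_e)
\end{split}
\end{align}
satisfy $\phi(s)-\psi(s)=-1+\frac12|s-s_e|$. This pair has type $(e,1)$, and $3\leq\psi\leq4$.

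\begin{lemma}[Composition]\label{lem:comp}
For $1\leq\nu\leq r$, let $(\phi_\nu,\psi_\nu)$ have type $(e+(\nu-1)\lambda,\lambda)$, with $3H\leq\psi_\nu\leq4H$. Two rules of width $2r$, depending only on $r$, produce from these functions a pair $(\phi,\psi)$ of type $(e,r\lambda)$ with $3rH\leq\psi\leq4rH$.
\end{lemma}
\begin{proof}
Put $\xi_0=s$ and $\zeta_0=0$, and define
\begin{align}\label{eqn:chain}
\begin{split}
\xi_\nu&=\zeta_{\nu-1}+\phi_\nu(\xi_{\nu-1}-\zeta_{\nu-1}),\\
\zeta_\nu&=\zeta_{\nu-1}+\psi_\nu(\xi_{\nu-1}-\zeta_{\nu-1}).
\end{split}
\end{align}
Let $\phi(s)=\xi_r$ and $\psi(s)=\zeta_r$. For $g\in\cF$, the function $\zeta+g(\xi-\zeta)$ is a finite maximum of functions $\theta\xi+(1-\theta)\zeta+c$ with $\theta\in[0,1]$. By induction, all $\xi_\nu$ and $\zeta_\nu$ therefore belong to $\cF$ as functions of $s$. The same formula shows that the right-hand sides of \eqref{eqn:chain} are nondecreasing in $\xi_{\nu-1}$ and $\zeta_{\nu-1}$.

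The rule for $\phi$ has the $2r$ variables
\begin{align*}
y=(s,\xi_1,\zeta_1,\dots,\xi_{r-1},\zeta_{r-1},\xi_r)
\end{align*}
and the output $My=(s,\xi_r)$. Its constraints are the equations \eqref{eqn:chain} for these variables, with $=$ replaced by $\geq$. The rule for $\psi$ uses $\zeta_r$ in place of $\xi_r$. Both have the form required by Definition \ref{def:rule}, and monotonicity gives \eqref{eqn:P1}.

By \eqref{eqn:chain}, $\xi_\nu-\zeta_\nu=(\phi_\nu-\psi_\nu)(\xi_{\nu-1}-\zeta_{\nu-1})$. For $s\in J_e$, it follows that $\xi_\nu-\zeta_\nu\in J_{e+\nu\lambda}$. Every function in \eqref{eqn:chain} is thus evaluated in its window, which gives \eqref{eqn:P2}. It also follows that $\phi-\psi$ is the composition of the $r$ maps $\phi_\nu-\psi_\nu$, so the pair has type $(e,r\lambda)$. Finally, $\psi(s)=\sum_{\nu=1}^r\psi_\nu(\xi_{\nu-1}-\zeta_{\nu-1})$ gives the bounds on $\psi$.
\end{proof}

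For integers $e\geq\mu$, define the affine function
\begin{align*}
\ell_e(s)=1+4^{-e}(4\mu s-1)
\end{align*}
with the window $[0,\frac12]$. Since $\mu\geq4$, we have $4\mu\cdot4^{-e}\leq\frac14$. Hence $\ell_e\in\cF$, and $\frac34\leq\ell_e\leq\frac54$ on the window.

\begin{lemma}[Powers]\label{lem:pow}
A rule of width $r+1$, independent of $e$, produces $\ell_{re}$ from copies of $\ell_e$.
\end{lemma}
\begin{proof}
Take the constraints $y_2\geq\ell_e(y_1)$ and $y_{i+1}\geq\ell_e(y_i/(4\mu))$ for $2\leq i\leq r$, with the output $(y_1,y_{r+1})$. The function $\ell_e$ is increasing, and $\ell_e(\ell_{e'}(s)/(4\mu))=\ell_{e+e'}(s)$. This gives \eqref{eqn:P1}. For $s\in[0,\frac12]$, we have $\ell_{e'}(s)/(4\mu)\in[0,\frac12]$, which gives \eqref{eqn:P2}.
\end{proof}

\begin{lemma}[Shrinking]\label{lem:shrink}
Let $(\phi,\psi)$ have type $(e,\lambda)$ with $3\mu\leq\psi\leq4\mu$, and let $e'\geq\mu$. Two rules of width four, depending only on $\mu$, produce from $\phi$, $\psi$ and $\ell_{e'}$ a pair $(\tilde\phi,\tilde\psi)$ of type $(e+e',\lambda)$ with $3\leq\tilde\psi\leq4$. Their first constraints are $y_2\geq\phi(y_1)$ and $y_2\geq\psi(y_1)$, respectively.
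\end{lemma}
\begin{proof}
Let $(g,\tau)$ be $(\phi,2)$ or $(\psi,3)$, and put $\theta=4^{-e'}$. Take the constraints
\begin{align*}
y_2\geq g(y_1),\quad
y_3\geq\ell_{e'}\Big(\frac{-y_1}{4\mu}\Big),\quad
y_4\geq\ell_{e'}\Big(\frac{y_2}{4\mu\tau}\Big),
\end{align*}
with the output $(s,t)=(-y_3,\tau y_4)$. The last two constraints say that $y_1\geq-1+(s+1)/\theta$ and $t\geq\tau+\theta(y_2-\tau)$. Since $g$ is nondecreasing, \eqref{eqn:P1} holds for
\begin{align*}
\tilde g(s)=\tau+\theta\Big(g\Big(-1+\frac{s+1}{\theta}\Big)-\tau\Big),
\end{align*}
which belongs to $\cF$.

For $s\in J_{e+e'}$, the point $y_1=-1+(s+1)/\theta$ lies in $J_e\subseteq[-1,0]$, and $y_2=g(y_1)$ lies in $[2,4\mu]$. Both arguments of $\ell_{e'}$ then lie in $[0,\frac12]$, which gives \eqref{eqn:P2}. The identity
\begin{align*}
\tilde\phi(s)-\tilde\psi(s)+1=\theta\big(\phi(y_1)-\psi(y_1)+1\big)
\end{align*}
shows that the type is $(e+e',\lambda)$. Finally, $0\leq\tilde\psi-3\leq4\mu\theta\leq\frac14$.
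\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rec}}]
We first define functions for each \emph{round} $q\geq0$ and each \emph{level} $h\in\{0,\dots,p\}$. Put $\lambda=\mu^qr^h$. Level $h$ of round $q$ will contain $r^{p-h}$ pairs, of the consecutive types
\begin{align*}
(e_q,\lambda),\ (e_q+\lambda,\lambda),\ (e_q+2\lambda,\lambda),\ \dots,
\end{align*}
each with $3r^h\leq\psi\leq4r^h$.

Level $0$ of round $0$ consists of the pairs \eqref{eqn:fold} for $e=0,\dots,\mu-1$, so $e_0=0$. Within a round, level $h+1$ is obtained by applying Lemma \ref{lem:comp} to consecutive blocks of $r$ pairs from level $h$. Level $p$ then contains one pair, of type $(e_q,\mu^{q+1})$. Applying Lemma \ref{lem:shrink} to this pair with $e'=\nu\mu^{q+1}$, for $\nu=1,\dots,\mu$, gives level $0$ of round $q+1$, with $e_{q+1}=e_q+\mu^{q+1}$.

For $q\geq1$, we also place in level $h$ of round $q$ the $\mu$ affine functions $\ell_{\nu\mu^qr^h}$, for $\nu=1,\dots,\mu$. Lemma \ref{lem:pow} produces those of level $h+1$ from those of level $h$. Those of level $p$ are exactly the ones needed in Lemma \ref{lem:shrink}. They are also the affine functions of level $0$ of the next round, and are copied there by the rule $y_2\geq g(y_1)$ with the output $(y_1,y_2)$.

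Thus, from round $1$ on, each level is produced from the preceding one by rules that do not depend on $q$. Let the index $j$ range over all positions in the levels $0,\dots,p$. For a position $j$ in level $h$, let $g_{j,k}$ be the function at that position in round
\begin{align*}
q(k,h)=1+\Big\lceil\frac{k-h}{p+1}\Big\rceil\geq1.
\end{align*}
We have $q(k+1,h)=q(k,h-1)$ for $h\geq1$, and $q(k+1,0)=q(k,p)+1$. This proves Definition \ref{def:rec}(a).

All the graphs lie in the convex hull of the rectangles $[-1,0]\times[2,4\mu]$ and $[0,\frac12]\times[\frac34,\frac54]$. Both rectangles lie in $\inte(R)$, which proves Definition \ref{def:rec}(b).

Finally, $q(k,p)=1+\lfloor k/(p+1)\rfloor$. At time $k$, the pair in level $p$ therefore has type $(e,\lambda_k)$ for some $e$. Each of its two functions appears in the first constraint of a shrinking rule, so $\kappa_k\geq2^{\lambda_k-1}$.
\end{proof}

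\subsection{Proof of Theorem \ref{thm:real}}\label{app:real}
Let $\cA$ be the set of pairs $\alpha=(j,i)$ with $1\leq j\leq N$ and $2\leq i\leq n$, and write $j(\alpha)=j$. We add one symbol for the mode with rate $a$, and put $\cA_0=\cA\cup\{0\}$ and $j(0)=0$.

\begin{lemma}\label{lem:place}
There are rational unit vectors $u_0,\dots,u_N$ and $w_\alpha$, $\alpha\in\cA_0$, in the plane $\R^2\times\{0\}$, with $w_0=u_0$, and invertible rational matrices $T_1,\dots,T_N$ with the following property. The open convex cones
\begin{align*}
R_0&=\{v\in\R^n\mid\langle u_0,v\rangle<0\},\\
R_\alpha&=\{v\in\R^n\mid L_\alpha T_{j(\alpha)}v\in\inte(R)\},\quad\alpha\in\cA,
\end{align*}
satisfy
\begin{align}\label{eqn:place}
u_j-u_{j(\alpha)}\in R_\alpha,\qquad w_{\alpha'}-w_\alpha\in R_\alpha
\end{align}
for all $\alpha\in\cA_0$, $j\neq j(\alpha)$ and $\alpha'\in\cA_0\setminus\{\alpha\}$.
\end{lemma}
\begin{proof}
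Rational points are dense in the unit circle, and distinct unit vectors $w,w'$ satisfy $\langle w,w'-w\rangle<0$. Choose distinct $u_0,\dots,u_N$. For $j\geq1$, choose $w_{j,1},\dots,w_{j,n}$ so close to $u_j$ that $\langle w_{j,i},u_{j'}-u_j\rangle<0$ for all $j'\neq j$. Take all the $w_{j,i}$ distinct from each other and from $w_0=u_0$, with $w_{j,1}$ and $w_{j,2}$ linearly independent. Then \eqref{eqn:place} holds for $\alpha=0$.

For a rational $\eta>0$, define
\begin{align*}
(T_jv)_i=\begin{cases}
-\eta^{-i}\langle w_{j,i},v\rangle,&i=1,2,\\
\eta^{-i}\big(v_i-\langle w_{j,i},v\rangle\big),&i\geq3.
\end{cases}
\end{align*}
This matrix is block triangular and invertible. For $v\in\R^2\times\{0\}$, the triangular form of $L_{j,i}$ gives
\begin{align*}
\eta^iL_{j,i}T_jv\to(0,-\langle w_{j,i},v\rangle)\quad\text{as }\eta\to0.
\end{align*}
For each of the finitely many vectors in \eqref{eqn:place} with $\alpha=(j,i)$, this limit lies in $\inte(R)$. So any small enough $\eta$ works.
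\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:real}}]
Write $\hat L_\alpha=L_\alpha T_{j(\alpha)}$ and $\hat M_j=M_jT_j$. The constants $\Lambda$, $b$, $\delta$, $\theta$ and $\rho$ below are positive and rational, and are chosen in this order.

\emph{Step 1: the disturbance set.} For $\alpha\in\cA_0$, put
\begin{align*}
d_\alpha=\Lambda w_\alpha,\qquad z_\alpha=u_{j(\alpha)}+d_\alpha.
\end{align*}
Let $D=\conv\{d_\alpha\mid\alpha\in\cA_0\}$ and $U=[-2,2]^n$. One constraint of the safe set will be
\begin{align}\label{eqn:slow}
\langle u_0,z_0-x\rangle\geq a\langle u_0,u_0-u\rangle.
\end{align}
For $\alpha\in\cA$ and $x\in d_\alpha+U$, its left-hand side is $\Lambda(1-\langle u_0,w_\alpha\rangle)$ plus a term bounded independently of $\Lambda$. Choose $\Lambda$ so large that \eqref{eqn:slow} holds strictly on $(d_\alpha+U)\times U$ for all $\alpha\in\cA$.

\emph{Step 2: the local pieces.} All graphs lie in the bounded set $W$, so the triangular form of the rules bounds all witnesses uniformly in $k$. Choose $\Omega=[-b,b]^n$ so large that $T_j^{-1}y\in\Omega$ for every witness $y$ of the $j$-th rule, and $\hat L_{j,2}\Omega\supseteq W$, for every $j$. The latter is possible because $\hat L_{j,2}$ is onto. For $\alpha\in\cA$, let
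\begin{align*}
V_\alpha&=\{v\in\Omega\mid\hat L_\alpha v\in W\},\\
V_{\alpha,k}&=\{v\in\Omega\mid\hat L_\alpha v\in\Gamma(g_{\sigma(\alpha),k})\}.
\end{align*}
These sets are compact, and $V_{\alpha,k}\subseteq V_\alpha\subseteq R_\alpha$. Each $V_{\alpha,k}$ is a finite union of rational polytopes. It is nonempty, by \eqref{eqn:P2} for the rule $j(\alpha)$.

For $0\leq j\leq N$ and $\alpha'\in\cA_0$, define the cube
\begin{align*}
P_{j,\alpha'}=u_j+d_{\alpha'}+\delta\Omega.
\end{align*}
We call it \emph{unmatched} if $j\neq j(\alpha')$. Otherwise it equals $z_{\alpha'}+\delta\Omega$. If $\alpha\in\cA_0$ and $(j,\alpha')\neq(j(\alpha),\alpha)$, then
\begin{align*}
u_j+d_{\alpha'}-z_\alpha=(u_j-u_{j(\alpha)})+(d_{\alpha'}-d_\alpha)\in R_\alpha.
\end{align*}
Indeed, by \eqref{eqn:place}, each term is zero or lies in $R_\alpha$, and they are not both zero. We can therefore choose $\delta\leq1/b$ so small that, for all such indices and all $x\in P_{j,\alpha'}$,
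\begin{align}
x-z_\alpha&\in R_\alpha,\label{eqn:d1}\\
\hat L_\alpha(x-z_\alpha)&\in\delta\epi g_{\sigma(\alpha),0}\quad\text{if }\alpha\in\cA.\label{eqn:d2}
\end{align}
For \eqref{eqn:d2}, we use $\delta\epi g\supseteq(0,\delta g(0))+R$. Note also that $u_j+\delta\Omega\subseteq U$.

\emph{Step 3: the initial set.} Let $u_*=u_0+\theta(u_1-u_0)$ with $\theta\in(0,1)$. By \eqref{eqn:d1}, $\langle u_0,z_0-x\rangle$ is positive on the unmatched cubes. Choose $\theta$ so small that $u_*\in u_0+\delta\Omega$ and that $(x,u_*)$ satisfies \eqref{eqn:slow} strictly for all $x$ in these cubes. Define $C_0$ as the convex hull of
\begin{itemize}
\item all unmatched cubes,
\item the set $u_*+D$, and
\item the sets $z_\alpha+\delta V_{\alpha,0}$ for $\alpha\in\cA$.
\end{itemize}

Let $O$ be the open convex set of all $x\in\bigcap_{\alpha\in\cA_0}(z_\alpha+R_\alpha)$ such that $(x,u_*)$ satisfies \eqref{eqn:slow} strictly. It contains the unmatched cubes. It contains each $z_\alpha+\delta V_\alpha$, by \eqref{eqn:d1}, the inclusion $V_\alpha\subseteq R_\alpha$ and Step 1. It also contains $u_*+D$. To see this, note that \eqref{eqn:place} gives $u_*-u_{j(\alpha)}\in R_\alpha$, and hence $u_*+d_{\alpha'}-z_\alpha\in R_\alpha$, for all $\alpha,\alpha'\in\cA_0$. Moreover,
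\begin{align*}
\langle u_0,z_0-u_*-d_{\alpha'}\rangle&\geq\langle u_0,u_0-u_*\rangle\\
&>a\langle u_0,u_0-u_*\rangle.
\end{align*}
By compactness, there is a rational polytope $Q\subseteq O$ whose interior contains $C_0$ and all the sets $z_\alpha+\delta V_\alpha$. Put
\begin{align*}
K=\conv\big(Q\cup\{z_\alpha\mid\alpha\in\cA_0\}\big).
\end{align*}

\emph{Step 4: the safe set.} Let $S_{xu}$ consist of all $(x,u)\in K\times U$ that satisfy \eqref{eqn:slow} and, for every $\alpha\in\cA$,
\begin{align}\label{eqn:link}
\hat L_\alpha(x-z_\alpha)-\rho\hat M_{\sigma(\alpha)}(u-u_{\sigma(\alpha)})\in R.
\end{align}
This is a rational polytope. The set
\begin{align}\label{eqn:away}
Q\cup\bigcup_{\alpha'\in\cA_0\setminus\{\alpha\}}(z_{\alpha'}+\delta\Omega)
\end{align}
is a compact subset of $z_\alpha+R_\alpha$. Choose $\rho\leq a$ so small that, for every $\alpha\in\cA$, the left-hand side of \eqref{eqn:link} lies in $\inte(R)$ for all $u\in U$ and all $x$ in \eqref{eqn:away}.

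Together with Steps 1 and 3, this choice has two consequences. First,
\begin{align}\label{eqn:reset}
Q\times\{u_*\}\subseteq S_{xu},\quad C_0\times\{u_*\}\subseteq\inte(S_{xu}).
\end{align}
Second, near each $z_\alpha$ only one constraint has to be checked:
\begin{itemize}
\item[($*$)] Let $x\in K\cap(z_\alpha+\delta\Omega)$ and $u\in U$. If $\alpha\in\cA$, then $(x,u)\in S_{xu}$ as soon as \eqref{eqn:link} holds for this $\alpha$. If $\alpha=0$, then $(x,u)\in S_{xu}$ as soon as \eqref{eqn:slow} holds.
\end{itemize}

\emph{Step 5: invariance.} Since $u_*+D\subseteq C_0$, \eqref{eqn:reset} gives $Q\subseteq C_1$. Hence $C_0\subseteq\inte(C_1)$, and the sets $C_k$ increase.

By ($*$), the safe set contains $(z_0,u_0)$ and all $(z_\alpha,u_{\sigma(\alpha)})$ with $\alpha\in\cA$. Each point $u_j+d_{\alpha'}$ equals $z_{\alpha'}$ or lies in an unmatched cube, so $u_j+D\subseteq K$ for all $j$. Thus the convex set $\Pre(K)$ contains $Q$ and all $z_\alpha$, which shows that $K$ is an RCIS. Since $C_{max}\subseteq\pi(S_{xu})\subseteq K$, we conclude that $C_{max}=\pi(S_{xu})=K$.

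\emph{Step 6: an outer bound on $C_k$.} We claim that for all $\alpha\in\cA$ and $k\geq0$,
\begin{align}\label{eqn:outer}
\hat L_\alpha(C_k-z_\alpha)\subseteq\delta\rho^k\epi g_{\sigma(\alpha),k}.
\end{align}
For $k=0$, it suffices by convexity to check the sets that generate $C_0$. The claim holds on $z_\alpha+\delta V_{\alpha,0}$ by definition. On the other generators it follows from \eqref{eqn:d2}, where we use $u_*+d_{\alpha'}\in P_{0,\alpha'}$.

Assume the claim for $k$. Let $x\in C_{k+1}$, and choose $u$ with $(x,u)\in S_{xu}$ and $u+D\subseteq C_k$. Put $j=\sigma(\alpha)$ and $y=T_j(u-u_j)/(\delta\rho^k)$. For $2\leq i\leq n$, the point $u+d_{j,i}$ lies in $C_k$, and $u+d_{j,i}-z_{j,i}=u-u_j$. The induction hypothesis gives $L_{j,i}y\in\epi g_{\sigma(j,i),k}$. By \eqref{eqn:P1}, $M_jy\in\epi g_{j,k+1}$. Now \eqref{eqn:link} and \eqref{eqn:absorb} give
\begin{align*}
\hat L_\alpha(x-z_\alpha)&\in\delta\rho^{k+1}M_jy+R\\
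&\subseteq\delta\rho^{k+1}\epi g_{j,k+1}.
\end{align*}

\emph{Step 7: an inner bound on $C_k$.} We claim that for all $\alpha\in\cA$ and $k\geq0$,
\begin{align}\label{eqn:inner}
z_\alpha+\delta\rho^kV_{\alpha,k}\subseteq C_k.
\end{align}
This holds for $k=0$. Assume it for $k$, let $v\in V_{\alpha,k+1}$, and put $j=\sigma(\alpha)$. By \eqref{eqn:P2}, the point $\hat L_\alpha v\in\Gamma(g_{j,k+1})$ has a witness $y$. The vector $v'=T_j^{-1}y$ satisfies $\hat M_jv'=\hat L_\alpha v$, and it lies in $V_{\alpha',k}$ for every $\alpha'$ with $j(\alpha')=j$. Let
\begin{align*}
x=z_\alpha+\delta\rho^{k+1}v,\qquad u=u_j+\delta\rho^kv'.
\end{align*}
The point $x$ lies between $z_\alpha$ and $z_\alpha+\delta v\in Q$, so $x\in K$. Also $u\in U$, and the left-hand side of \eqref{eqn:link} is zero. By ($*$), $(x,u)\in S_{xu}$.

If $j(\alpha')=j$, then $u+d_{\alpha'}=z_{\alpha'}+\delta\rho^kv'$ lies in $C_k$ by the induction hypothesis. Otherwise $u+d_{\alpha'}$ lies in an unmatched cube, and hence in $C_0\subseteq C_k$. By convexity, $u+D\subseteq C_k$. So $x\in C_{k+1}$.

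\emph{Step 8: counting vertices.} Let $\alpha=(j,2)$ and $g=g_{\sigma(\alpha),k}$. Since $\hat L_\alpha\Omega\supseteq W$, we have $\hat L_\alpha V_{\alpha,k}=\Gamma(g)$. By \eqref{eqn:outer} and \eqref{eqn:inner},
\begin{align*}
\Gamma(g)\subseteq\frac{1}{\delta\rho^k}\hat L_\alpha(C_k-z_\alpha)\subseteq\epi g.
\end{align*}
Each breakpoint of $g$ in its window gives an extreme point of $\epi g$ that lies in the middle set. It is therefore a vertex of that polygon. An affine image of $C_k$ has at most $v(C_k)$ vertices, so $v(C_k)\geq\kappa_k$.

\emph{Step 9: the convergence rate.} Let $\Delta_k$ be the minimum of $\langle u_0,z_0-x\rangle$ over $x\in C_k$. We have $\Delta_0>0$ because $C_0\subseteq O$. If $(x,u)\in S_{xu}$ and $u+D\subseteq C_k$, then \eqref{eqn:slow} gives
\begin{align*}
\langle u_0,z_0-x\rangle\geq a\langle u_0,z_0-(u+d_0)\rangle\geq a\Delta_k.
\end{align*}
Hence $\Delta_{k+1}\geq a\Delta_k$, and
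\begin{align}\label{eqn:ratelow}
d(C_k,C_{max})\geq d(z_0,C_k)\geq\Delta_0a^k.
\end{align}

For the upper bound, we show that $x_k=z_0+a^k(u_*-u_0)$ lies in $C_k$. First, $x_0=u_*+d_0\in C_0$. Next, $x_{k+1}$ lies between $z_0$ and $x_0$, so it belongs to $K\cap(z_0+\delta\Omega)$. With the input $u=u_0+a^k(u_*-u_0)$, it satisfies \eqref{eqn:slow} with equality. By ($*$), $(x_{k+1},u)\in S_{xu}$. We have $u+d_0=x_k$, and every other $u+d_{\alpha'}$ lies in an unmatched cube. Thus $x_k\in C_k$ implies $x_{k+1}\in C_{k+1}$.

It follows that $d(z_0,C_k)=O(a^k)$. For $\alpha\in\cA$, \eqref{eqn:inner} and $\rho\leq a$ give $d(z_\alpha,C_k)=O(a^k)$. Finally, $Q\subseteq C_k$ for $k\geq1$. Since the distance to $C_k$ is a convex function, $d(C_k,K)=O(a^k)$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:eps}--\ref{cor:dec}}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:eps}}]
By Theorem \ref{thm:LO}, $k(\epsilon)=O(\log(1/\epsilon))$. Substituting this in Theorem \ref{thm:upper} gives the upper bounds.

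For the converse, apply Theorem \ref{thm:main} with $\gamma=3/2$ and a rational $a<1$ such that $a^{-2\beta}\leq\gamma$. Then $\epsilon\geq c_1a^{k(\epsilon)}$, so $k(\epsilon)\to\infty$ as $\epsilon\to0$. For $\epsilon\leq c_1^2$,
\begin{align*}
\gamma^{k(\epsilon)}\geq a^{-2\beta k(\epsilon)}\geq(c_1/\epsilon)^{2\beta}\geq(1/\epsilon)^\beta.
\end{align*}
The claim now follows from Theorem \ref{thm:main}(c).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:lift}}]
A polyhedron described by $N$ inequalities and any number of equations has at most $2^N$ nonempty faces. If $C_k$ is its affine image, then distinct vertices of $C_k$ have distinct faces as their preimages. So $2^N\geq v(C_k)\geq2^{\gamma^k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:dec}}]
Take the data constructed for Theorem \ref{thm:main}, with some $\gamma'\in(\gamma,\lfloor n/2\rfloor)$ in place of $\gamma$. Add a state that records the previous value of $x$:
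\begin{align*}
\bar x(t+1)=x(t),\qquad x(t+1)=u(t)+d(t).
\end{align*}
Let $D'=\{0\}\times D$, and impose $(\bar x,x)\in X=S_{xu}+D'$ and $u\in U$. Comparing support functions gives $X\ominus D'=S_{xu}$. For $C\subseteq\R^n$, write $[C]=X\cap(\R^n\times C)$. Then
\begin{align}\label{eqn:dec}
[C]\ominus D'=\{(x,u)\in S_{xu}\mid u+D\subseteq C\}.
\end{align}
Hence the one-step backward reachable set of $[C]$ for the new system is $[\Pre(C)]$.

Let $C_0'=C_0\times(u_*+D)$. Its one-step backward reachable set is $[C_0]$, so $C_{k+1}'=[C_k]$ for all $k\geq0$. By \eqref{eqn:reset}, $C_0'\subseteq\inte(X)$. Since $u_*+D\subseteq C_0\subseteq\inte(C_1)$, we obtain $C_0'\subseteq C_1'$ and $C_0'\subseteq\inte(C_2')$. So Assumptions \ref{asp:poly} and \ref{asp:int} hold.

The set $[K]$ is an RCIS that contains $(z_0,z_0)=(z_0,u_0)+(0,d_0)$. By \eqref{eqn:ratelow}, $d(C_{k+1}',C_{max}')\geq\Delta_0a^k$.

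For $k\geq2$, the polytope $C_k'$ is full-dimensional, so $C_k'\ominus D'$ is defined by $f(C_k')$ inequalities in $\R^{2n}$. It has at most $f(C_k')^{2n}$ vertices, and by \eqref{eqn:dec} it projects onto $C_k$. Therefore $\log_2f(C_k')\geq(\gamma')^k/(2n)\geq\gamma^k$ for all large $k$.
\end{proof}

\end{document}
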